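# Trust Region Optimization of Glass Box/Black Box Models When the Black Box Can Fail

Claude

*Autonomous unpublished manuscript*

The convergence theory of Eason and Biegler for glass box/black box optimization presumes that the black box returns a value wherever it is called. We allow it to fail, giving no other information, outside an unknown set defined by $q$ smooth inequalities with nonvanishing gradients. For smooth models, exact evaluations, and a start in the interior of that set, we give a deterministic trust region method that learns the failure boundary inside nested sampling regions. If the glass box feasible set is compact, every limit point of the outer iterates is a KKT point, an infeasible stationary point, or a point where the constraint qualification fails. Under uniform regularity, and given a smoothness bound, an $\epsilon$-KKT point is found in $O(m(1+Q)\epsilon^{-2}\log^2(m/\epsilon))$ calls, where $m$ is the number of black box inputs and $Q=\min\{q,\epsilon^{-2},m\log(1/\epsilon)\}$. For $q\ge2$, small $\epsilon$, and sufficiently large $m$, no deterministic method can improve this bound by more than logarithmic factors.

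*Keywords: optimization, simulation failure, hidden constraints, sampling region, evaluation complexity*

## Introduction

Process models often join algebraic equations, the glass box, with an external simulation, the black box. Eason and Biegler developed the trust region filter (TRF) method for such models [1]. They later showed that its reduced models need to be accurate only on a sampling region inside the trust region [2]. Their main result is global convergence: for smooth and regular problems, and provided that restoration succeeds, the iterates accumulate at a Karush-Kuhn-Tucker (KKT) point. Recent extensions add Hessian information [3] or replace the filter by a funnel [4].

These analyses assume that every simulation succeeds. In practice a phase may vanish or an inner solver may diverge, and the run returns only an error. The inputs are then subject to *hidden constraints* [5]. The optimizer sees neither their values nor their number, and does not learn which one was violated.

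Direct search and sampling methods tolerate hidden constraints, but their stationarity guarantees are asymptotic and rest on dense sets of directions [6, 7]. Model-based methods have complexity bounds when the admissible set is convex and can be projected onto [8]. A recent feasible direction method handles simulation-based inequalities by modeling their values, and leaves open how to build those models from feasible samples alone [9]. Optimization with a membership test is well understood for convex sets [10, 11], and radial methods extend to star-convex sets with a known center [12]. We know of no polynomial bound on the number of calls for general smooth nonconvex hidden constraints, even without a glass box.

This article extends the convergence result of [2] to that setting, for a modified method. It also determines the cost of failures. Without them, order $m\epsilon^{-2}$ evaluations are already necessary in high dimension [13]. We show that, for deterministic methods in high dimension, $q$ hidden constraints multiply this cost by $\min\{q,\epsilon^{-2}\}$, up to logarithms.

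We begin with the problem and its optimality measure. The modifications and the algorithm come next, followed by the three theorems and their limitations. Proofs are in Appendices A and B.

## Background

With $x=(w,y,z)\in\mathbb R^m\times\mathbb R^p\times\mathbb R^n$, the problem is

$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad y=d(w),\quad w\in\Omega,\tag{1}$$

where $\Omega=\{w:b_i(w)\le0,\ i=1,\dots,q\}$. A *call* at $w$ returns $d(w)$ if $w\in\Omega$ and reports failure otherwise. The functions $b_i$ and the number $q$ are unknown. The case $q=0$ is the problem of [2]. Only calls are counted, and glass box computation is free.

Norms are Euclidean, or the induced operator norms. We write

$$X=\{x:h(x)=0,\ g(x)\le0\},\quad X_\Omega=\{x\in X:w\in\Omega\},\quad c(x)=y-d(w),\quad\theta=\|c\|.$$

Treating a failure as a rejected step does not suffice. Take $f=y$, $d=-w_1-w_2$, and $\Omega=\{w_2\le0\}$, with distant variable bounds. Start at $w=(0,-1)$, $y=1$. The linear reduced model is exact, so every subproblem with a Euclidean trust region of moderate radius moves $w$ along $(1,1)$. The iterates cannot pass $w=(1,0)$, and no point on their path is a KKT point.

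### Assumptions

**(A1)** There is $L\ge1$ such that the following holds on a convex set containing the unit neighborhood of $X$. The functions $f,h,g,b_i$, and some extension of $d$, have $L$-Lipschitz derivatives. The derivatives of $f$ and $c$ have norm at most $L$. If $w\in\Omega$ and $b_i(w)=0$, then $\|\nabla b_i(w)\|\ge1$.

**(A2)** A point $x_0\in X$ is given, with $w_0$ in the interior of $\Omega$.

For twice continuously differentiable data and compact $X$, (A1) asks only that active hidden constraints have nonzero gradients, because the $b_i$ may be rescaled. The set $\Omega$ may be nonconvex and may have corners.

### Optimality concepts

If $\bar w\in\Omega$ and $b_i(\bar w)=0$, we call $\nu=\nabla b_i(\bar w)/\|\nabla b_i(\bar w)\|$ a *normal at $\bar w$*. Normals are padded with zeros when they are added to vectors in $x$-space.

**Definition 1. (Multiplier system)** *A system of radius $t$ at $x\in X_\Omega$ consists of multipliers $\mu\ge0$, $\lambda$, $\alpha$, $\beta\ge0$, and finitely many weights $\omega_l\ge0$ attached to normals $\nu_l$ at points within distance $t$ of $w$. Its residual is*

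$$\mathcal R=\Big\|\mu\nabla f+\nabla c\,\lambda+\nabla h\,\alpha+\nabla g\,\beta+\sum_l\omega_l\nu_l\Big\|+|\beta^Tg|+\big(\|\lambda\|\theta-\lambda^Tc\big).\tag{2}$$

**Definition 2. (KKT and abnormal points)** *A point $x\in X_\Omega$ is $\epsilon$-KKT if $\theta(x)\le\epsilon$ and it has a system of radius $\epsilon$ with $\mu=1$ and $\mathcal R\le\epsilon$. It is abnormal if it has a nonzero system of radius $0$ with $\mu=0$ and $\mathcal R=0$.*

The $0$-KKT points are the KKT points of (1). A feasible point is abnormal exactly when the Mangasarian-Fromovitz constraint qualification (MFCQ) fails for (1). An infeasible point is abnormal exactly when it is a Fritz John point for minimizing $\theta$ over $X_\Omega$. The latter case corresponds to failure of restoration in the TRF method.

The linearized glass box directions are

$$\mathcal T(x)=\{v:\nabla h(x)^Tv=0,\ g(x)+\nabla g(x)^Tv\le0,\ \|v\|\le1\}.$$

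The complexity bound uses a quantitative form of regularity.

**(A3)** There are $\gamma\in(0,1]$ and $F<\infty$ with $B(w_0,\gamma)\subset\Omega$ and $f(x_0)-\inf_{X_\Omega}f+\theta(x_0)\le F$. At each $x\in X_\Omega$, every system of radius $\gamma$ with $\mu=0$ has $\mathcal R\ge\gamma(\|\lambda\|+\sum_l\omega_l)$, and

$$\operatorname{dist}(x+\Delta v,X)\le L\Delta^2\qquad\text{for }v\in\mathcal T(x),\ 0<\Delta\le1.\tag{3}$$

If (A1) and (A2) hold, $X$ is compact, and there are no abnormal points, then (A3) holds with suitable constants (Appendix A).

## Proposed Modifications

The method runs in stages. Each stage has a fixed tolerance $\tau$, trust region radius $\Delta$, sampling radius $\sigma$, and penalty parameter $\rho\ge1$. The filter and the restoration phase are replaced by the merit function $\Phi=f/\rho+\theta$ and the test

$$\Phi(x^+)\le\Phi(x)-\tau\Delta/2.\tag{4}$$

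### Sampling region as a safety margin

The *stencil* of $w$ consists of $w$ and the points $w\pm\sigma e_j$, $j=1,\dots,m$. We call $w$ *safe* if all these calls succeed, and we accept only safe iterates. The stencil supplies a linear reduced model with forward difference Jacobian $J$. It also certifies that a small ball around $w$ lies in $\Omega$.

### Learning from a failed step

Suppose that $w$ is safe and the trial input $w^+$ is not. Divide $[w,w^+]$ into $\Delta/\sigma$ equal parts, and bisect to find a safe grid point $a$ whose successor is unsafe. The stencil of the successor contains a failed point $\bar a$.

Seen from $a$ in the direction of $\bar a$, the boundary of $\Omega$ is the graph of a height function, whose values can be found by bisection. Lee, Sidford, and Vempala [11] use such a function for convex sets and differentiate it at a random point. Here we determine one partial derivative at a time. After each one, the sampling region shrinks to a ball on which that derivative is nearly constant. This idea is related to lexicographic differentiation [14]. The result is an approximate normal $\hat\nu$ of an actual hidden constraint, even near a corner. Lemma 1 specifies the procedure.

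### Trust region subproblem

Let $A=[-J\ \ I\ \ 0]$, and let $\mathcal N$ be the list of normals found at the current iterate. Define

$$P(v)=\rho^{-1}\nabla f^Tv+\Delta^{-1}\big(\|c+\Delta Av\|-\|c\|\big),$$

$$V=\{v\in\mathcal T(x):P(v)\le-\tau,\ \ \hat\nu^Tv_w\le-\tau\ \text{ for all }\hat\nu\in\mathcal N\}.\tag{5}$$

This is a feasible direction subproblem in the manner of Zoutendijk [15]. Emptiness of the convex set $V$ serves as the criticality check. Otherwise a direction is selected by one of two rules.

- If $|\mathcal N|$ is even, take the element of $V$ of least norm.
- If $|\mathcal N|$ is odd, let $U\subset\mathbb R^m$ be the closed $\tau/8$-neighborhood of $\{v_w:v\in V\}$. Take $v\in V$ with $v_w$ within $\tau/8$ of the centroid of $U$.

Davis et al. [16] previously used centroid cuts to search for descent directions, with a gradient oracle.

### Modified algorithm

**Algorithm 1.** Choose smoothness estimates $L_k\ge1$. Set $k=1$ and $\rho=1$.

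1. *Stage initialization:* Set $\tau=2^{-k}/\rho$ and $\Delta=\tau/(64L_k^2)$. Let $\sigma$ be the largest number of the form $2^{-j}\Delta$, at most $\Delta/(16\sqrt m)$, for which $w_0$ is safe. Start from $x=x_{k-1}$ if its input is safe and $\Phi(x_{k-1})\le\Phi(x_0)$. Otherwise start from $x=x_0$.
2. *Optional step:* Propose any $x^+\in X$, for example a TRF step with any reduced model and radius. If $w^+$ is safe and (4) holds, set $x=x^+$ and repeat this step.
3. *Reduced model:* Form $J$ and set $\mathcal N=\emptyset$.
4. *Criticality check and trial point:* If $V=\emptyset$, go to Step 7. Otherwise select $v$, and let $x^+$ be a point of $X$ nearest to $x+\Delta v$. Abort if $\|x^+-x-\Delta v\|>L_k\Delta^2$.
5. *Safe trial:* If $w^+$ is safe and (4) holds, set $x=x^+$ and go to Step 2. If $w^+$ is safe and (4) fails, abort.
6. *Unsafe trial:* Find $a$ and $\bar a$, and compute $\hat\nu$ by Lemma 1 with $\eta=\tau/64$. If $\hat\nu^Tv_w>-\tau/2$, append $\hat\nu$ to $\mathcal N$ and go to Step 4. Otherwise abort.
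7. *End of stage:* Set $x_k=x$. Double $\rho$ if $\theta(x_k)>\Delta$. Increase $k$ and go to Step 1.

To abort means to go to Step 7. The abort tests protect against an estimate $L_k$ that is too small.

## Convergence and Complexity Results

The first result requires no knowledge of any problem constant.

**Theorem 1. (Global convergence)** *Assume (A1) and (A2), let $X$ be compact, and let $L_k\to\infty$. Then every stage of Algorithm 1 is finite, and every limit point of $\{x_k\}$ is a KKT point of (1) or is abnormal.*

**Theorem 2. (Number of calls)** *Assume (A1)–(A3) and take $L_k=L$. For every $\epsilon\in(0,1/2]$, Algorithm 1 produces an $\epsilon$-KKT point within*

$$C\,m\,(1+Q)\,\epsilon^{-2}\log^2(m/\epsilon),\qquad Q=\min\{q,\ \epsilon^{-2},\ m\log(1/\epsilon)\},\tag{6}$$

*calls, failed calls included. The constant $C$ depends only on $L$, $\gamma$, and $F$.*

For given constants, the bound does not involve $n$ or $p$. For fixed $m$, its exponent in $1/\epsilon$ is two, however many constraints are hidden.

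**Theorem 3. (Lower bound)** *There are absolute positive constants $c_0,C_0,\epsilon_0,L,\gamma,F$ with the following property. Let $0<\epsilon\le\epsilon_0$, $q\ge2$, $\bar q=\min\{q,\lfloor\epsilon^{-2}\rfloor\}$, and*

$$m\ge C_0\,\epsilon^{-2}\big(\bar q+\log(1/\epsilon)\big).$$

*For every deterministic method there is an instance of (1), with $m$ inputs and $q$ hidden constraints and satisfying (A1)–(A3), on which the method needs at least*

$$c_0\,m\,\bar q\,\epsilon^{-2}/\log(2\bar q)$$

*calls to output an $\epsilon$-KKT point.*

In the range of Theorem 3, the two bounds agree up to logarithmic factors.

## Implementation

The results are theoretical, and no numerical tests are reported. Calls are assumed exact and repeatable. The innermost sampling region is exponentially small in $m$, so inputs need $O(m\log(m/\epsilon))$ digits. A noisy failure boundary is not covered.

The centroid rule is needed only for the term $m\log(1/\epsilon)$ in $Q$. Without it, each direction comes from a second-order cone program, and (6) holds with $Q=\min\{q,\epsilon^{-2}\}$. In Step 4, any point of $X$ that passes the distance test may replace the nearest point.

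## Conclusions

Global convergence for glass box/black box problems does not require a black box that always succeeds. When failures are governed by smooth hidden inequalities, the sampling region can certify an interior point and recover the normals needed to move along the boundary. Under uniform regularity, the resulting number of calls is optimal among deterministic methods in high dimension, up to logarithms. The optimal cost for small $m$, the benefit of randomization, and noisy failure boundaries are not settled here.

## Literature Cited

1. Eason JP, Biegler LT. A trust region filter method for glass box/black box optimization. *AIChE J*. 2016;62:3124-3136.
2. Eason JP, Biegler LT. Advanced trust region optimization strategies for glass box/black box models. *AIChE J*. 2018;64:3934-3943.
3. Hameed G, Chen T, del Rio Chanona A, Biegler LT, Short M. Trust-region filter algorithms utilizing Hessian information for gray-box optimization. arXiv:2509.01651.
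4. Hameed G, Chen T, del Rio Chanona A, Biegler LT, Short M. A trust-region funnel algorithm for gray-box optimization. arXiv:2511.18998.
5. Le Digabel S, Wild SM. A taxonomy of constraints in black-box simulation-based optimization. *Optim Eng*. 2024.
6. Audet C, Dennis JE. Mesh adaptive direct search algorithms for constrained optimization. *SIAM J Optim*. 2006;17:188-217.
7. Chen X, Kelley CT. Optimization with hidden constraints and embedded Monte Carlo computations. *Optim Eng*. 2016.
8. Hough M, Roberts L. Model-based derivative-free methods for convex-constrained optimization. *SIAM J Optim*. 2022.
9. Larson J, Menickelly M, Zebiane L. A feasible direction method with active-set identification for derivative-free optimization. arXiv:2610.17101.
10. Grötschel M, Lovász L, Schrijver A. *Geometric Algorithms and Combinatorial Optimization*. Springer; 1988.
11. Lee YT, Sidford A, Vempala SS. Efficient convex optimization with membership oracles. *COLT*; 2018.
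12. Grimmer B. Radial duality part II: applications and algorithms. *Math Program*. 2024.
13. Xia Y, Yuan XT. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
14. Nesterov Y. Lexicographic differentiation of nonsmooth functions. *Math Program*. 2005;104:669-700.
15. Zoutendijk G. *Methods of Feasible Directions*. Elsevier; 1960.
16. Davis D, Drusvyatskiy D, Lee YT, Padmanabhan S, Ye G. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. arXiv:2112.06969.
17. Grünbaum B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J Math*. 1960;10:1257-1261.
18. Robinson SM. Stability theory for systems of inequalities, part II. *SIAM J Numer Anal*. 1976;13:497-513.
19. Carmon Y, Duchi JC, Hinder O, Sidford A. Lower bounds for finding stationary points I. *Math Program*. 2020;184:71-120.
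20. Woodworth B, Srebro N. Tight complexity bounds for optimizing composite objectives. *NIPS*; 2016.
21. Kerger P. Closing the oracle-complexity gap in derivative-free convex optimization. Preprint; 2026 (cited from memory).
22. Matoušek J. *Lectures on Discrete Geometry*. Springer; 2002: Chapter 14.

## Appendix A: Convergence Analysis

Taylor's theorem and (A1) show that any normal $\nu$ at $\bar w$ satisfies

$$\nu^T(w'-\bar w)\le\tfrac L2\|w'-\bar w\|^2\qquad\text{for }w'\in\Omega.\tag{7}$$

Every boundary point of $\Omega$ has a normal. All points used below lie in the region covered by (A1).

### Recovering a normal

**Lemma 1.** *Assume (A1). Let $\sigma\le1/(1024L\sqrt m)$, $r=\sigma/(2\sqrt m)$, and $0<\eta\le1/2$. Let $a$ be safe, $\bar a\notin\Omega$, and $\|\bar a-a\|\le3\sigma$. Then $[a,\bar a]$ contains a boundary point $w^\circ$ with $\|w^\circ-a\|\ge r$. A deterministic procedure with $O(m\log^2(m/\eta))$ calls returns a unit vector within $\eta$ of a normal at some point of $B(w^\circ,\eta r)$.*

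*Proof.* Put $D=3\sigma$ and $\Gamma=4D/r=24\sqrt m$. Then $LD^2\le r/32$ and $r\le D/6$.

*An interior ball.* Suppose that a boundary point $\bar w$, with normal $\nu$, has $\|\bar w-a\|<r$. Some stencil point $w'$ has $\nu^T(w'-a)\ge\sigma/\sqrt m=2r$. The left side of (7) then exceeds $r$, while the right side is at most $LD^2/2<r$. Hence $B(a,r)\subset\Omega$, and any boundary point on $[a,\bar a]$ serves as $w^\circ$.

*The height function.* Let $u=(\bar a-a)/\|\bar a-a\|$ and $\mathcal D=\{\xi\perp u:\|\xi\|\le r/4\}$. Consider a boundary point $a+\xi+Hu$, with $\xi\in\mathcal D$, $0\le H\le2D$, and normal $\nu$. Applying (7) to $w'=a+r\nu$ gives

$$r-\nu^T\xi-H\nu^Tu\le\tfrac92LD^2<r/4.$$

Thus $H\nu^Tu\ge r/2$ and $\nu^Tu\ge1/\Gamma$.

This applies in particular to $w^\circ$, whose height is at most $D$. Its normal therefore satisfies $\nu^T(a+\xi+2Du-w^\circ)\ge r/4$ for every $\xi\in\mathcal D$. By (7), $a+\xi+2Du\notin\Omega$. So each segment from $a+\xi$ to $a+\xi+2Du$ meets the boundary.

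Take two boundary points with coordinates $(\xi,H)$ and $(\xi',H')$, and a normal $\nu$ at the first. Define $G\perp u$ by $\nu/(\nu^Tu)=u-G$, so that $\|G\|\le\Gamma$. Since $\Gamma L\le1/(8D)$, inequality (7) gives

$$H'-H\le G^T(\xi'-\xi)+\frac{\|\xi'-\xi\|^2+(H'-H)^2}{16D}.\tag{8}$$

If $H'\ge H$, the fraction is at most $\|\xi'-\xi\|/16+(H'-H)/8$. By symmetry, $|H'-H|\le2\Gamma\|\xi'-\xi\|$ in all cases.

Each segment therefore has exactly one boundary point, at a height $H(\xi)$. For $t\in[0,2D]$, a call at $a+\xi+tu$ succeeds exactly when $t\le H(\xi)$.

Set $\kappa=\Gamma^2/D$, $M=3\Gamma$, and $\psi(\xi)=\kappa\|\xi\|^2-H(\xi)$. The fraction in (8) is at most $\kappa\|\xi'-\xi\|^2$. Hence $2\kappa\xi-G$ is a subgradient of $\psi$ at $\xi$, of norm at most $M$. It follows that $\psi$ is convex and $M$-Lipschitz on $\mathcal D$.

*Nested sampling regions.* Let $u_1,\dots,u_{m-1}$ be an orthonormal basis of $u^\perp$. Put $\delta=\eta/(4\sqrt m)$, and let $N$ be the least power of two with $N\ge4M/\delta$. Start with center $\xi_1=0$ and radius $\sigma_1=\eta r/M$.

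In round $j=1,\dots,m-1$, put $\ell=\sigma_j/(2N)$ and consider the slopes

$$s_i=\frac{\psi(\xi_j+(i+1)\ell u_j)-\psi(\xi_j+i\ell u_j)}{\ell},\qquad i=0,\dots,N.$$

When a slope is needed, compute its two heights to accuracy $\delta\ell/2$. This gives an estimate $\hat s_i$ within $\delta$ of $s_i$.

We have $\hat s_N-\hat s_0\le4M\le N\delta$. Bisect the index interval, always keeping the half over which $\hat s$ increases less. This finds $i<N$ with $\hat s_{i+1}-\hat s_i\le\delta$. Record $t_j=\hat s_i$, and set

$$\xi_{j+1}=\xi_j+(i+1)\ell u_j,\qquad\sigma_{j+1}=\delta\ell/M.$$

For $\xi\in B(\xi_{j+1},\sigma_{j+1})\cap u^\perp$, the points $\xi$ and $\xi\pm\ell u_j$ lie in $B(\xi_j,\sigma_j)$. The $u_j$-component of a subgradient at $\xi$ lies between the backward and forward difference quotients with step $\ell$. These are within $2M\sigma_{j+1}/\ell=2\delta$ of $s_i$ and $s_{i+1}$, respectively. That component is therefore within $4\delta$ of $t_j$.

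The balls are nested, so all these estimates hold at $\xi_m$. Thus $\hat G=2\kappa\xi_m-\sum_jt_ju_j$ is within $\eta$ of the vector $G$ of any normal at $\bar w=a+\xi_m+H(\xi_m)u$. Return

$$\hat\nu=(u-\hat G)/\|u-\hat G\|.$$

Normalization is nonexpansive on vectors of norm at least one, so $\hat\nu$ has the required accuracy. Also, $\|\bar w-w^\circ\|\le(1+2\Gamma)\sigma_1\le\eta r$.

*Cost.* First compute $H(0)$ to accuracy $M\sigma_1$, using $O(\log(m/\eta))$ calls. Round $j$ then starts with $H(\xi_j)$ known to accuracy $M\sigma_j$. This property passes to the next round, because $\delta\ell/2\le M\sigma_{j+1}$.

Every height in round $j$ lies in a known interval of length at most $4M\sigma_j$. Bisection finds it in $\lceil\log_2(8MN/\delta)\rceil=O(\log(m/\eta))$ calls, independently of $j$. Each round needs $O(\log N)=O(\log(m/\eta))$ heights. ∎

The procedure stops within this number of calls even when its hypotheses fail.

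### Analysis of one stage

If $L_k\ge L$, then (A1) also holds with $L_k$. In that case we write $L$ for $L_k$, and we have

$$L\Delta\le\tau/64,\qquad L\sigma\sqrt m\le\tau/1024,\qquad\|A-\nabla c^T\|\le\sqrt m\,L\sigma/2\le L\Delta/32.\tag{9}$$

**Lemma 2.** *Assume (A1) and $L_k\ge L$. Then stage $k$ does not abort in Step 5 or Step 6. Each computed $\hat\nu$ is within $\tau/64$ of a normal at a point of $B(w,2\Delta)$.*

*Proof.* A trial point that passes Step 4 has $\|x^+-x-\Delta v\|\le L\Delta^2$ and $\|x^+-x\|^2\le2\Delta^2$. Taylor's theorem and (9) give

$$\Phi(x^+)-\Phi(x)\le\Delta P(v)+5L^2\Delta^2\le-\tau\Delta/2.$$

So Step 5 does not abort.

For Step 6, put $\bar v=(w^+-w)/\Delta$. Then $\|\bar v-v_w\|\le\tau/64$ and $\|\bar v\|\le65/64$. The failed point has the form $\bar a=a'+\sigma\bar v$, where $a'\in\Omega$ belongs to the stencil of $a$. Hence $\|\bar a-a\|\le3\sigma$, and Lemma 1 applies. It gives a point $\bar w\in B(a,4\sigma)\subset B(w,2\Delta)$ and an index $i$ active there, whose normal $\nu$ satisfies $\|\hat\nu-\nu\|\le\tau/64$.

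Suppose that $\hat\nu^Tv_w\le-\tau/2$, and let $b=b_i/\|\nabla b_i(\bar w)\|$. On $B(a,4\sigma)$ we have $\|\nabla b-\nu\|\le8L\sigma\le\tau/128$. Therefore $\|\nabla b\|\le2$ and $\nabla b^T\bar v\le-\tau/4$ on that ball. Since $b(a')\le0$, we obtain $b(\bar a)\le-\sigma\tau/4$.

Write $w^\circ=a+t(\bar a-a)$, where $t\ge r/(3\sigma)$. Then

$$b(w^\circ)\le(1-t)b(a)+t\,b(\bar a)+\tfrac92Lt\sigma^2\le-t\sigma\tau/8\le-r\tau/24.$$

Hence $b(\bar w)\le-r\tau/24+2r\tau/64<0$, which contradicts $b(\bar w)=0$. ∎

**Lemma 3.** *In every stage, $|\mathcal N|=O(\min\{\tau^{-2},m\log(1/\tau)\})$. If (A1) holds and $L_k\ge L$, then also $|\mathcal N|\le q$.*

*Proof.* The sets $V$ at one iterate are nested. A new normal has $\hat\nu^Tv_w>-\tau/2$, whereas every later direction $v'$ has $\hat\nu^Tv'_w\le-\tau$.

If $v$ was selected by least norm, the projection inequality gives

$$\|v'\|^2\ge\|v\|^2+\|v'-v\|^2\ge\|v\|^2+\tau^2/4.$$

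All directions have norm at most one, so this rule is used $O(\tau^{-2})$ times.

If $v$ was selected by the centroid $\bar u$ of $U$, then $\hat\nu^T\bar u>-5\tau/8$. Every later set $U$ lies in $\{u:\hat\nu^Tu\le-7\tau/8\}$. By Grünbaum's theorem [17], a halfspace containing the centroid of a convex body contains at least $1/e$ of its volume. So the volume of $U$ is multiplied by at most $1-1/e$. A nonempty $U$ contains a ball of radius $\tau/8$ and lies in $B(0,2)$. This rule is therefore used $O(m\log(1/\tau))$ times. Since the rules alternate, both bounds apply to $|\mathcal N|$.

Finally, by Lemma 2, two computed normals that belong to the same $b_i$ differ by at most $4L\Delta+\tau/32<\tau/2$. When the second is found, the first satisfies $\hat\nu^Tv_w\le-\tau$, so the second could not pass the test in Step 6. Each index thus occurs at most once. ∎

**Lemma 4.** *Assume (A1) and $L_k\ge L$, and suppose that (3) holds at $x_k$ with constant $L_k$, for the radius $\Delta$ of stage $k$. Then $x_k$ has a system of radius $2\Delta$ with*

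$$\mu+\|\lambda\|+\sum_l\omega_l=1,\qquad\mathcal R\le2^{1-k}.$$

*If $\theta(x_k)>\Delta$, this system has $\mu\le2/\rho$, where $\rho$ is the penalty parameter used in the stage.*

*Proof.* By Lemma 2 and (3), the stage ends with $V=\emptyset$. Thus

$$\min_{v\in\mathcal T(x_k)}\max\{P(v),\ \hat\nu_l^Tv_w\ (\hat\nu_l\in\mathcal N)\}>-\tau.$$

The inner maximum equals the maximum of

$$\tilde\mu\big(\rho^{-1}\nabla f^Tv-\theta/\Delta\big)+\lambda^T(c/\Delta+Av)+\sum_l\omega_l\hat\nu_l^Tv_w$$

over the compact convex set given by $\omega\ge0$, $\|\lambda\|\le\tilde\mu$, and $\tilde\mu+\sum_l\omega_l=1$. By the minimax theorem, one choice of $(\tilde\mu,\lambda,\omega)$ makes this expression exceed $-\tau$ for all $v\in\mathcal T(x_k)$.

For any vector $e$, convex duality gives

$$\min_{v\in\mathcal T(x_k)}e^Tv=\max_{\alpha,\ \beta\ge0}\big\{\beta^Tg-\|e+\nabla h\,\alpha+\nabla g\,\beta\|\big\}.$$

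The maximum is attained, because the dualized constraints are affine and hold at the interior point $v=0$ of the ball. We obtain $\alpha$ and $\beta\ge0$ with

$$\Big\|\frac{\tilde\mu}{\rho}\nabla f+A^T\lambda+\nabla h\,\alpha+\nabla g\,\beta+\sum_l\omega_l\hat\nu_l\Big\|+|\beta^Tg|+\frac{\tilde\mu\theta-\lambda^Tc}{\Delta}\le\tau.\tag{10}$$

The last term is at least $\|\lambda\|\theta-\lambda^Tc\ge0$. Replace $A$ and the $\hat\nu_l$ by their exact counterparts. By (9) and Lemma 2, this gives a system with $\mu=\tilde\mu/\rho$ and $\mathcal R\le2\tau$.

Divide all multipliers by $S=\tilde\mu/\rho+\|\lambda\|+\sum_l\omega_l$. Since $S\ge1/\rho$, the residual becomes at most $2\tau\rho=2^{1-k}$. If $\theta>\Delta$, then (10) gives $\|\lambda\|\ge\tilde\mu-\tau$ before the division. In that case $S\ge1-\tau\ge1/2$, which proves the last claim. ∎

### Proof of Theorem 1

The merit function is bounded below on $X_\Omega$, so (4) permits only finitely many accepted steps in a stage. Step 1 is finite by (A2), and Lemma 3 bounds the work between acceptances. Every stage is therefore finite.

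Let a subsequence of $\{x_k\}$ converge to a point $x^*\in X_\Omega$ that is not abnormal. Then MFCQ holds at $x^*$ for $h$ and $g$. By Robinson's theorem [18], there is $\kappa_*$ such that

$$\operatorname{dist}(x',X)\le\kappa_*\big(\|h(x')\|+\|g(x')_+\|\big)\qquad\text{for all }x'\text{ near }x^*.$$

For $x\in X$ and $v\in\mathcal T(x)$, both violations at $x'=x+\Delta v$ are $O(\Delta^2)$. Since $L_k\to\infty$ and $\Delta\to0$, Lemma 4 applies at all late stages of the subsequence.

The multipliers $(\alpha,\beta)$ remain bounded, since otherwise division by their norm would show that $x^*$ is abnormal. Group the normals by constraint index and pass to a further subsequence. The limit is a system of radius $0$ at $x^*$, with $\mathcal R=0$ and $\mu+\|\lambda\|+\sum_l\omega_l=1$. As $x^*$ is not abnormal, $\mu>0$.

If $\theta(x^*)>0$, then $\theta(x_k)>\Delta$ at all late stages of the subsequence. Hence $\rho\to\infty$, and Lemma 4 forces $\mu=0$, a contradiction. So $x^*$ is feasible, and division by $\mu$ gives the KKT conditions. ∎

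The same arguments justify the remark after (A3). Robinson's bound and a finite cover of $X_\Omega$ give (3) for small $\Delta$, and the bound $\operatorname{dist}(x+\Delta v,X)\le\Delta$ covers the remaining radii once $L$ is enlarged. If the residual inequality failed for a sequence $\gamma\to0$, normalizing the multipliers and passing to a limit would produce an abnormal point.

### Proof of Theorem 2

Lemma 4 applies at every stage. Suppose that $2^{1-k}\le\gamma/2$, so that $2\Delta\le\gamma$. Deleting the term $\mu\nabla f$ from the system and using (A3) gives

$$\gamma(1-\mu)\le2^{1-k}+\mu L.$$

Hence $\mu\ge\gamma/(4L)$. By Lemma 4, such a stage doubles $\rho$ only if $\rho\le8L/\gamma$. After any earlier stage, $\rho\le2^k<4/\gamma$. Thus $\rho\le16L/\gamma$ throughout, and there are at most $\log_2(16L/\gamma)$ doublings.

Let $k_0$ be the least integer with $2^{-k_0}\le\gamma\epsilon/(8L)$. Let $k_1$ be the first stage $k\ge k_0$ without a doubling, so that $k_1\le k_0+\log_2(16L/\gamma)$. At that stage, $\theta\le\Delta$ and $2\Delta\le\epsilon$. Division by $\mu$ gives a residual of at most $2^{1-k_1}\cdot4L/\gamma\le\epsilon$. Therefore $x_{k_1}$ is $\epsilon$-KKT.

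In the following count, constants depend only on $L$, $\gamma$, and $F$. Stage $k$ has $1/\tau=O(2^k)$ and visits at most $1+2F/(\tau\Delta)=O(4^k)$ iterates. The total through stage $k_1$ is $O(\epsilon^{-2})$.

By Lemma 3, each iterate involves $O(1+Q)$ trials. We have $\sigma\ge\min\{\Delta/(32\sqrt m),\gamma/2\}$, so Step 1 and each search for $a$ cost $O(m\log(2m))$ calls. By Lemma 1, each trial then costs $O(m\log^2(m/\epsilon))$ calls. Multiplying these bounds proves (6). ∎

## Appendix B: Worst-Case Problems

This appendix proves Theorem 3. The construction adapts the chain of hidden directions of Carmon et al. [19]. Delaying a direction until many components have been examined follows Woodworth and Srebro [20]. A product of uncertainty sets is used for convex problems in [21].

Constraints may be repeated, so we assume $2\le q\le\epsilon^{-2}$ and put $K=q-1$. Symbols introduced below are local to this appendix.

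### Construction

Fix smooth nondecreasing functions $\Psi$ and $S$ such that:

- $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$;
- $S\ge0$, $S'\le1$, $S'=1$ on $[-8,8]$, and $S'$ has compact support.

Let $v_j$ and $a_{ji}$, for $j\le T$ and $i\le K$, be unit vectors in $\mathbb R^{m-q}$. We require two properties.

**(P1)** The spaces $E_j=\operatorname{span}\{v_j,a_{j1},\dots,a_{jK}\}$ are mutually orthogonal.

**(P2)** For each $j$, we have $a_{ji}^Tv_j\ge1/2$ for all $i$ outside a set $I_j$ of size at most $K/576$.

With the convention that $\Psi(v_0^TU)$ means $1$, define

$$\varphi_i(U)=\tfrac12\|U\|^2-8\sum_{j=1}^T\Psi(v_{j-1}^TU)\,S(a_{ji}^TU).\tag{11}$$

For fixed $i$, each of the families $\{v_j\}$ and $\{a_{ji}\}$ is orthonormal. As a function of the inner products, the sum in (11) has a block diagonal Hessian with bounded blocks of order at most two. So there are absolute constants $L\ge2$ and $C_1$ with

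$$\|\nabla^2\varphi_i\|\le L,\qquad\|\nabla\varphi_i(U)-U\|\le C_1\sqrt T,\qquad\varphi_i\ge-C_1T.$$

Put $s=(L+2)\epsilon$, $T=\lfloor s^{-2}\rfloor$, and $R=C_1+3$. Choose $\epsilon_0$ so that $s\le1/2$. The black box input is $w=(u,\zeta,t)\in\mathbb R^{m-q}\times\mathbb R^K\times\mathbb R$. Take $f=t$, $d\equiv0$, no glass box constraints, and the $q$ hidden constraints

$$b_0=\|u\|^2-R^2,\qquad b_i=s^2\varphi_i(u/s)+\zeta_i-\frac1K\sum_{l=1}^K\zeta_l-t\quad(1\le i\le K).$$

The starting point has $t=1$ and all other variables zero.

**Verification of the assumptions.** (A1) holds by construction, and (3) is trivial. At the start every $b_i\le-1$, and all gradients are bounded by an absolute constant on $\|u\|\le R$. Hence $\Omega$ contains a ball of absolute radius about $w_0$. Averaging the constraints $i\ge1$ gives $t\ge-C_1$ on $\Omega$, so $F=1+C_1$ suffices.

Consider a system of radius at most $1/4$. Let $\omega^0$ be its total weight on normals of $b_0$, and $\omega'$ its remaining weight. Normals of $b_i$, $i\ge1$, have $t$-component at most $-c_1$, for an absolute $c_1>0$. Those of $b_0$ have zero $t$-component and differ from one another by at most $1/2$. Therefore

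$$\Big\|\sum_l\omega_l\nu_l\Big\|\ge\max\{c_1\omega',\ \omega^0/2-\omega'\}.$$

The $y$-component of the vector in (2) is $\lambda$. Together these facts give (A3) with an absolute $\gamma$.

### Location of approximate KKT points

**Lemma 5.** *Under (P1) and (P2), every $\epsilon$-KKT point has $v_T^TU\ge1$, where $U=u/s$.*

*Proof.* Rewrite the weighted normals as nonnegative multiples of constraint gradients. Let $\pi_i$ be the total coefficient of index $i$, and let $\Pi=\sum_{i\ge1}\pi_i$. The $t$-component of (2) gives $|\Pi-1|\le\epsilon$, so $1/2\le\Pi\le2$. For $\bar\pi_i=\pi_i/\Pi$, $i\ge1$, the $\zeta$-component gives $\|\bar\pi-K^{-1}\mathbf 1\|\le2\epsilon$. Since $K\le\epsilon^{-2}$,

$$\sum_{i\in I_j}\bar\pi_i\le\frac{|I_j|}K+2\epsilon\sqrt{|I_j|}\le\frac1{576}+\frac1{12}<\frac18.\tag{12}$$

Evaluate the gradients with $i\ge1$ at $w$ itself. The $u$-component of the vector in (2) then has norm at most $\epsilon+\Pi L\epsilon<1$.

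Suppose that a normal of $b_0$ occurs in the system. Then $\|u\|\ge R-1$, and every such normal has a nonnegative inner product with $u$. The component along $u$ is then at least $\Pi(R-1-C_1)\ge1$, a contradiction. So no such normal occurs, and

$$\Big\|\sum_i\bar\pi_i\nabla\varphi_i(U)\Big\|\le\frac{\epsilon/\Pi+L\epsilon}{s}\le1.\tag{13}$$

Suppose now that $v_j^TU<1$ for some $j$, and take the least such $j$. Then $\Psi(v_{j-1}^TU)=1$. Project (13) onto $E_j$, and use (12) to absorb the terms with $i\in I_j$. The projection $U_j$ of $U$ satisfies

$$U_j=8\sum_{i\notin I_j}\bar\pi_iS'(a_{ji}^TU_j)\,a_{ji}+\kappa v_j+e,\qquad\|e\|\le2.$$

The coefficient $\kappa$ comes from term $j+1$ of (11). It is nonnegative because $\Psi'\ge0$ and $S\ge0$, and it is zero if $j=T$.

Let $W$ be the sum of the coefficients of the $a_{ji}$ and of $v_j$. By (P2), $1>v_j^TU_j\ge W/2-2$. Thus $W<6$ and $\|U_j\|<8$. But then every $S'(a_{ji}^TU_j)$ equals $1$, and (12) gives $W\ge7$, a contradiction. ∎

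### Answering the calls

We use concentration on the sphere [22]. If a subset of the unit sphere in $\mathbb R^k$ has normalized measure at least $1/2$, then its Euclidean $\delta$-neighborhood has measure at least $1-2e^{-k\delta^2/4}$, for $0<\delta\le1$.

Fix a deterministic method, and treat the $w$-part of its output as one more call. If it stops early, pad the sequence with arbitrary calls. We answer $T$ phases of

$$N=\Big\lfloor\frac{Km}{57600\log(2K)}\Big\rfloor$$

calls each, and fix the vectors with index $j$ at the end of phase $j$.

**During phase $j$.** Let $\mathbb S$ be the unit sphere of the orthogonal complement of $E_1+\dots+E_{j-1}$, with normalized measure $\mathbb P$. For $C_0$ large, that complement has dimension at least $m-q-Tq\ge m/2$. Initialize $P_i=\mathbb S$ for $i=1,\dots,K$.

A call with $\|u\|>R$ is answered by failure. For any other call $w$, let $b_i^j(w;a)$ denote $b_i(w)$ with the sum in (11) truncated after term $j$ and with $a_{ji}=a$. Put

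$$Z_i=\{a\in P_i:b_i^j(w;a)>0\}.$$

- If $\mathbb P(Z_i)\ge\mathbb P(P_i)/(2K)$ for some $i$, report failure and replace that one $P_i$ by $Z_i$.
- Otherwise return $d(w)=0$ and replace every $P_i$ by $P_i\setminus Z_i$.

In the first case, $\prod_i\mathbb P(P_i)$ is multiplied by at least $1/(2K)$. In the second, it is multiplied by at least $(1-1/(2K))^K\ge1/2$. After $N$ calls every $P_i$ is therefore nonempty, and the set

$$I_j=\{i:\mathbb P(P_i)<e^{-m/100}\}$$

has at most $100N\log(2K)/m\le K/576$ elements.

**At the end of phase $j$.** Let $i\notin I_j$. For $C_0$ large, $\mathbb P(P_i)>2e^{-m/72}$. The $1/3$-neighborhood of $P_i$ then has measure above $1/2$, since otherwise concentration applied to its complement would contradict this bound. A second application shows that the $2/3$-neighborhood of $P_i$ has measure at least $1-2e^{-m/72}$.

Next consider any call made so far, in any phase, with $\|u\|\le R$. Concentration applied to a hemisphere gives

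$$\mathbb P\{v:v^Tu/s>1/2\}\le2\exp\big(-ms^2/(32R^2)\big).$$

There are at most $TN\le m^2$ such calls. For $C_0$ large, the hypothesis on $m$ implies

$$2Ke^{-m/72}+2m^2\exp\big(-ms^2/(32R^2)\big)<1.$$

We may thus choose $v_j\in\mathbb S$ within $2/3$ of every $P_i$ with $i\notin I_j$, and with $v_j^Tu/s\le1/2$ for all those calls. For each $i$ choose $a_{ji}\in P_i$, within distance one of $v_j$ when $i\notin I_j$. Properties (P1) and (P2) follow.

### Proof of Theorem 3

Consider a call of phase $j$ with $\|u\|\le R$. It satisfies $v_l^Tu/s\le1/2$ for all $l\ge j$, so all terms of (11) after term $j$ vanish there. Hence $b_i(w)=b_i^j(w;a_{ji})$. Since $a_{ji}$ belongs to the final set $P_i$ of that phase, the answer given is correct for the completed instance. Calls with $\|u\|>R$ violate $b_0$, so they are also answered correctly.

Each of the first $TN$ calls either lies outside $\Omega$ or has $v_T^Tu/s\le1/2$. By Lemma 5, none is the input of an $\epsilon$-KKT point. A method that stops after fewer than $TN$ calls therefore gives an incorrect output. Finally, $TN\ge c_0\,m\,q\,\epsilon^{-2}/\log(2q)$ for an absolute constant $c_0>0$. ∎
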